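\documentclass[twocolumn]{autart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{frontmatter}

\title{Exact worst-case convergence of recursive least squares with forgetting factor for multiple-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, in closed form and at every time step, the largest estimation error that recursive least squares with forgetting factor can have on a persistently excited multiple-output system. When an excitation window holds more scalar measurements than there are parameters, we also determine the set of errors reachable under bounded noise, the asymptotic noise gain, and the worst asymptotic variance under white noise. Periodic regressors are extremal in each case.
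\end{abstract}

\end{frontmatter}

\section{Introduction}

Recursive least squares with forgetting factor (RLSFF) fits a linear regression online while discounting old measurements geometrically. Johnstone et al.\ \cite{johnstone} showed that persistent excitation makes its error decay exponentially when the output is scalar and free of noise. For multiple-output (MO) systems the recursion is derived in \cite{islam}, and Br\"uggemann and Bitmead \cite[Theorem 3]{bb} prove that
\begin{align}\label{eq:old}
|\tilde\theta_k|^2\le\gamma\lambda^k|\tilde\theta_0|^2,
\end{align}
where $\tilde\theta_k$ is the estimation error, $\lambda$ the forgetting factor and $\gamma$ an explicit constant. The faster rate $|\tilde\theta_k|=O(\lambda^k)$ follows from Goel, Bruce and Bernstein \cite[Eq.\ (14) and Proposition 4]{goel}. For bounded noise and a scalar output, Bako, Ndiaye and Blanco \cite{bako} give an input-to-state stability estimate, as well as tight error intervals for a given regressor sequence. Lai and Bernstein \cite{lai} prove exponential stability and ultimate boundedness for a large family of MO forgetting algorithms, allowing also for parameter drift and regressor noise. Random regressors are treated in \cite{guo}.

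The deterministic convergence theorems in this list give upper bounds. As far as we know, the actual worst case over all regressors with given excitation constants has not been determined, even for a single output. This is the quantity one needs when the excitation constants are enforced by design and the regressors themselves are not known in advance. It can be far smaller than the published bounds. For instance, the explicit noise gain in \cite{bako} diverges as $\lambda\to1$, and the one in \cite{lai} grows with the bound on the regressors. The true gain does neither.

This note computes the worst case. Theorem \ref{thm:free} replaces \eqref{eq:old} by a bound that is attained for every time, dimension, output weight, initial covariance and pair of excitation constants. Theorem \ref{thm:bounded} describes the errors reachable under bounded noise, and gives the smallest radius of the limiting ball whose existence is noted in \cite[Remark 4]{bb}. Theorem \ref{thm:white} gives the worst variance under white noise. The last two theorems need no upper bound on the regressors. They are sharp whenever an excitation window holds more scalar measurements than there are parameters. The main tool is Lemma \ref{lem:avg}, which shows that averaging the discounted data over residue classes of time preserves the excitation constants.

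\section{Main results}

Let the data be generated by
\begin{align}\label{eq:sys}
y_{k+1}=\psi_k^\top\theta+v_k,\qquad k\ge0,
\end{align}
with output $y_{k+1}\in\R^n$, regressor $\psi_k\in\R^{m\times n}$, unknown constant parameter $\theta\in\R^m$ and noise $v_k\in\R^n$. We study the RLSFF algorithm in the form used in \cite{bb}:
\begin{align}
\hat\theta_{k+1}&=\hat\theta_k+P_{k-1}\psi_kD_k^{-1}\big(y_{k+1}-\psi_k^\top\hat\theta_k\big),\label{eq:alg}\\
P_k^{-1}&=\lambda P_{k-1}^{-1}+\psi_kT^{-1}\psi_k^\top.\label{eq:P}
\end{align}
Here $D_k=\lambda T+\psi_k^\top P_{k-1}\psi_k$, $\lambda\in(0,1)$, and $T$ and $P_{-1}$ are symmetric positive definite. The estimation error is $\tilde\theta_k=\theta-\hat\theta_k$. We write $|\cdot|$ for the Euclidean norm and $|v|_{T^{-1}}=|T^{-1/2}v|$.

\begin{defn}\label{def:PE}
Fix an integer $S\ge0$ and put $N=S+1$. For $0<\alpha\le\beta$, the class $\PE(\alpha,\beta)$ of persistently exciting regressors consists of the sequences $\{\psi_j\}$ with
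\begin{align*}
\alpha I\le\sum_{i=j}^{j+S}\psi_i\psi_i^\top\le\beta I\qquad\text{for all }j\ge0.
\end{align*}
In $\PE(\alpha,\infty)$ only the lower bound is imposed.
\end{defn}

These classes are empty if $m>nN$, so we assume $m\le nN$. Set
\begin{align*}
a=\frac{\alpha}{\lambda_{\max}(T)},\qquad b=\frac{\beta}{\lambda_{\min}(T)},\qquad\Lambda=\lambda^N.
\end{align*}
The next quantities depend on a time $k\ge1$, which we suppress. Number the regressors by their age, $\phi_i=\psi_{k-1-i}T^{-1/2}$ for $0\le i<k$, and let
\begin{align*}
Q=\lambda^kP_{-1}^{-1},\qquad G=\sum_{i=0}^{k-1}\lambda^i\phi_i\phi_i^\top,
\end{align*}
so that $P_{k-1}^{-1}=Q+G$. For regressors in $\PE(\alpha,\beta)$ and $0\le j\le k-N$,
\begin{align}\label{eq:window}
aI\le W_j:=\sum_{i=j}^{j+S}\phi_i\phi_i^\top\le bI.
\end{align}
Let $[i]$ be the remainder of $i$ modulo $N$. For $0\le l\le S$, there are $q_l=\lceil(k-l)/N\rceil$ ages with remainder $l$. Their total weight is
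\begin{align*}
\omega_l=\sum_{0\le i<k,\ [i]=l}\lambda^i=\lambda^l\,\frac{1-\Lambda^{q_l}}{1-\Lambda}.
\end{align*}
Thus $\omega_0\ge\dots\ge\omega_S\ge0$, and $\omega_S\ge\lambda^S$ if $k\ge N$. Finally, put
\begin{align*}
g_-=a\omega_S,\qquad g_+=b\omega_0.
\end{align*}

We work with the standard normal equation of least squares. Since $P_k^{-1}P_{k-1}\psi_k=\psi_kT^{-1}D_k$, equations \eqref{eq:sys}--\eqref{eq:P} give
\begin{align*}
P_k^{-1}\tilde\theta_{k+1}=\lambda P_{k-1}^{-1}\tilde\theta_k-\psi_kT^{-1}v_k.
\end{align*}
Hence $\tilde\theta_k$ is the unique solution $z$ of
\begin{align}\label{eq:normal}
(Q+G)z=Q\tilde\theta_0-\sum_{i=0}^{k-1}\lambda^i\phi_iT^{-1/2}v_{k-1-i}.
\end{align}

All our extremal examples have period $N$. We regard such sequences as defined for all integer times and specify them by
\begin{align*}
\Psi&=[\psi_{k-1},\dots,\psi_{k-N}]\in\R^{m\times nN},\\
V&=[v_{k-1}^\top,\dots,v_{k-N}^\top]^\top\in\R^{nN}.
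\end{align*}
A periodic regressor belongs to $\PE(\alpha,\beta)$ exactly when $\alpha I\le\Psi\Psi^\top\le\beta I$. With $\Omega=\diag(\omega_0,\dots,\omega_S)\otimes T^{-1}$, we have $G=\Psi\Omega\Psi^\top$, and \eqref{eq:normal} becomes
\begin{align}\label{eq:periodic}
\Psi\Omega(\Psi^\top z+V)=Q(\tilde\theta_0-z).
\end{align}

\begin{lem}\label{lem:avg}
Let $\{\psi_j\}\in\PE(\alpha,\beta)$. For $k\ge N$,
\begin{align}\label{eq:avg}
aI\le\sum_{i=0}^{k-1}\frac{\lambda^i}{\omega_{[i]}}\,\phi_i\phi_i^\top\le bI.
\end{align}
Moreover, $g_-I\le G\le g_+I$ for all $k\ge1$. The lower bounds also hold in $\PE(\alpha,\infty)$.
\end{lem}
\begin{pf}
Let $k\ge N$. We show that the sum in \eqref{eq:avg} is a convex combination of the matrices $W_j$. Put $M_i=\lambda^i/\omega_{[i]}$ for $0\le i<k$ and $M_i=0$ for all other integers $i$. Let $C_j=\sum_{s\ge0}M_{j-sN}$. Then $C_j=0$ for $j<0$ and $C_j=1$ for $j\ge k-N$. If $0\le j<k$, write $j=(p-1)N+l$ with $l=[j]$ and $1\le p\le q_l$. Then
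\begin{align*}
C_j=\frac{1-\Lambda^p}{1-\Lambda^{q_l}}.
\end{align*}
We claim that $C_{j+1}\ge C_j$ for $0\le j<k-N$. If $l<S$, this follows from $q_{l+1}\le q_l$. If $l=S$, then $q_0\le q_S+1$ and $p\le q_S$ give
\begin{align*}
C_{j+1}&\ge\frac{1-\Lambda^{p+1}}{1-\Lambda^{q_S+1}}\\
&=\frac{(1-\Lambda)+\Lambda(1-\Lambda^p)}{(1-\Lambda)+\Lambda(1-\Lambda^{q_S})}\ge C_j.
\end{align*}
So the numbers $\pi_j=C_j-C_{j-1}$ are nonnegative, vanish outside $0\le j\le k-N$, and sum to one. Since $M_i=C_i-C_{i-N}=\sum_{j=i-S}^{i}\pi_j$,
\begin{align*}
\sum_{i=0}^{k-1}M_i\phi_i\phi_i^\top=\sum_{j=0}^{k-N}\pi_jW_j.
\end{align*}
Now \eqref{eq:window} gives \eqref{eq:avg}. The bounds on $G$ follow from $\omega_SM_i\le\lambda^i\le\omega_0M_i$.

If $k<N$, then $g_-=0$ and $g_+=b$. In this case $0\le G\le bI$, because all $k$ regressors lie in the first window. \hfill$\blacksquare$
\end{pf}

The bounds on $G$ can also be obtained by cutting time into disjoint windows. The stronger statement \eqref{eq:avg} will be needed for bounded noise.

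We begin with noise-free data. Let $r_1\le r_2$ be the smallest and largest eigenvalues of $Q$, and set
\begin{align*}
A&=\frac{r_1+r_2}{2},&H&=\frac{2r_1r_2}{r_1+r_2},\\
g&=\frac{g_++g_-}{2},&d&=\frac{g_+-g_-}{2},\\
K&=g(g+H),&L&=1+g/A.
\end{align*}
Note that $K>d^2$, because $0\le d\le g$ and $g,H>0$.

\begin{thm}\label{thm:free}
Let $v_j=0$ for all $j$, and let $\beta<\infty$. For every $\{\psi_j\}\in\PE(\alpha,\beta)$ and every $k\ge1$,
\begin{align*}
|\tilde\theta_k|\le\Gamma_k|\tilde\theta_0|,
\end{align*}
where
\begin{align}\label{eq:Gamma}
\Gamma_k=\begin{cases}
\dfrac{r_2}{r_2+g_-}&\text{if }d(g+r_2)\le K,\\[3mm]
\sqrt{\dfrac{K}{L(K-d^2)}}&\text{otherwise.}
\end{cases}
\end{align}
For each $k$, equality holds for some $N$-periodic regressor in $\PE(\alpha,\beta)$ and some $\tilde\theta_0\ne0$. The first case of \eqref{eq:Gamma} applies whenever $P_{-1}$ is a multiple of $I$ or $r_2\le g_-$. In particular,
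\begin{align}\label{eq:limit}
\lim_{k\to\infty}\frac{\Gamma_k}{\lambda^k}=\frac{1-\lambda^{S+1}}{a\lambda^S}\,\lambda_{\max}(P_{-1}^{-1}).
\end{align}
\end{thm}
\begin{pf}
Part I proves the inequality, and Part II constructs data that attain it.

\textit{Part I}: As in the usual proof of the Kantorovich inequality, we use a quadratic that vanishes at both ends of the spectrum. Since $AH=r_1r_2$,
\begin{align}\label{eq:quad}
(g+r)^2-K-Lr^2=\frac gA(r-r_1)(r_2-r).
\end{align}
For $0<\kappa\le K$, define
\begin{align*}
\ell=L+\frac{K-\kappa}{r_2^2}=\frac{(g+r_2)^2-\kappa}{r_2^2}.
\end{align*}
Then, for all $r\in[r_1,r_2]$,
\begin{align}\label{eq:kappa}
\kappa+\ell r^2\le K+Lr^2\le(g+r)^2.
\end{align}

Let $z=\tilde\theta_k$ and $w=(G-gI)z$. Lemma \ref{lem:avg} gives $|w|\le d|z|$, and \eqref{eq:normal} reads
\begin{align}\label{eq:zw}
(Q+gI)z=Q\tilde\theta_0-w.
\end{align}
Let $e$ be a unit eigenvector of $Q$ with eigenvalue $r$. By the Cauchy--Schwarz inequality,
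\begin{align*}
&(g+r)^2(e^\top z)^2=(r\,e^\top\tilde\theta_0-e^\top w)^2\\
&\qquad\le(\ell r^2+\kappa)\Big(\frac{(e^\top\tilde\theta_0)^2}{\ell}+\frac{(e^\top w)^2}{\kappa}\Big).
\end{align*}
Apply \eqref{eq:kappa}, divide by $(g+r)^2$, and sum over an orthonormal eigenbasis of $Q$. Together with $|w|\le d|z|$, this yields
\begin{align}\label{eq:family}
\ell\,(1-d^2/\kappa)\,|z|^2\le|\tilde\theta_0|^2.
\end{align}
In the second case of \eqref{eq:Gamma}, take $\kappa=K$, so that $\ell=L$. In the first case with $d>0$, take $\kappa=d(g+r_2)$. The coefficient of $|z|^2$ in \eqref{eq:family} is then $(r_2+g_-)^2/r_2^2$. If $d=0$, then $G=g_-I$, and the bound is immediate from \eqref{eq:normal}.

\textit{Part II}: Let $z_+,z_-\in\R^m$ be orthogonal, with zero vectors allowed. We claim that some periodic regressor in $\PE(\alpha,\beta)$ satisfies
\begin{align}\label{eq:realize}
Gz_+=g_+z_+,\qquad Gz_-=g_-z_-.
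\end{align}
Take an orthonormal basis $u_1,\dots,u_m$ of $\R^m$, orthonormal eigenvectors $\xi_1,\dots,\xi_m$ of $\Omega$, and numbers $s_j\in\{\alpha,\beta\}$. Then $\Psi=\sum_j\sqrt{s_j}\,u_j\xi_j^\top$ satisfies $\alpha I\le\Psi\Psi^\top\le\beta I$ and
\begin{align*}
Gu_j=s_j(\xi_j^\top\Omega\xi_j)u_j.
\end{align*}
The largest eigenvalue of $\Omega$ is $g_+/\beta$, and the smallest is $g_-/\alpha$. If $z_+\ne0$, include its direction in the basis and pair it with the largest eigenvalue and $s_j=\beta$. If $z_-\ne0$, include its direction and pair it with the smallest eigenvalue and $s_j=\alpha$. These choices can be made and completed because $m\le nN$. This proves the claim.

Let $e_1,e_2$ be unit eigenvectors of $Q$ for $r_1,r_2$. In the first case of \eqref{eq:Gamma}, take $z_+=0$ and $z_-=\tilde\theta_0=e_2$. Then $\tilde\theta_k=r_2e_2/(r_2+g_-)$.

In the second case, $d>0$ and
\begin{align*}
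g+r_1\le g+H\le K/d<g+r_2.
\end{align*}
Hence $r_1<r_2$ and $e_1\perp e_2$. We can also choose $c_1,c_2$ with $c_1^2+c_2^2=1$ such that
\begin{align*}
z=(g+r_1)c_1e_1+(g+r_2)c_2e_2
\end{align*}
has norm $K/d$. Put $w=-K(c_1e_1+c_2e_2)$. Since $|w|=d|z|$, the vectors $z_\pm=(z\pm w/d)/2$ are orthogonal. The regressor given by \eqref{eq:realize} satisfies $Gz=gz+w$. By \eqref{eq:quad} at $r_1$ and $r_2$, equation \eqref{eq:zw} holds for
\begin{align*}
\tilde\theta_0=L(r_1c_1e_1+r_2c_2e_2).
\end{align*}
Thus $\tilde\theta_k=z$. Using \eqref{eq:quad} again,
\begin{align*}
|\tilde\theta_0|^2=L(|z|^2-K)=L(1-d^2/K)|z|^2,
\end{align*}
which is the required equality.

If $P_{-1}$ is a multiple of $I$, then $H=r_2$, and the first case applies because $d\le g$. If $r_2\le g_-$, then $d(g+r_2)\le g(d+g_-)=g^2\le K$. Finally, $r_2=\lambda^k\lambda_{\max}(P_{-1}^{-1})$ and $g_-\to a\lambda^S/(1-\Lambda)$, which gives \eqref{eq:limit}. \hfill$\blacksquare$
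\end{pf}

\begin{rem}
The limit \eqref{eq:limit} equals $(1-\lambda)\gamma$, where $\gamma$ is the constant obtained in \cite{bb}. So $|\tilde\theta_k|/|\tilde\theta_0|$ is bounded by $\sqrt{\gamma\lambda^k}$ in \cite{bb} and by $\gamma\lambda^k$ through the argument of \cite{goel}, while its true worst value is asymptotic to $(1-\lambda)\gamma\lambda^k$.

Unbounded regressors are covered by letting $\beta\to\infty$, since Part I uses $\beta$ only through $G\le g_+I$ at the single time $k$. The best constant over $\PE(\alpha,\infty)$ is therefore $r_2/(r_2+g_-)$ if $r_2-H\le g_-$, and $\sqrt{A/(H+2g_-)}$ otherwise.
\end{rem}

We turn to noise of size at most $\delta>0$. For $k\ge N$ and $0\le\mu<\omega_S$, let
\begin{align*}
J(\mu)=\frac{\delta^2}{4}\sum_{l=0}^S\frac{\omega_l^2}{\omega_l-\mu}.
\end{align*}
Given $\tilde\theta_0$, let $\mathcal E_k$ be the set of $z\in\R^m$ such that
\begin{align}\label{eq:E}
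z^\top Q(z-\tilde\theta_0)+a\mu|z|^2\le J(\mu)
\end{align}
for all $\mu\in[0,\omega_S)$. This is the intersection of a one-parameter family of ellipsoids. Define also $\rho>0$ by
\begin{align}\label{eq:rho}
\rho^2=\min_{0<\mu<\lambda^S}\ \frac1{4\mu}\sum_{l=0}^S\frac{\lambda^{2l}}{\lambda^l-\mu}.
\end{align}
The minimum exists because the expression tends to infinity at both ends of the interval. It depends only on $\lambda$ and $S$.

\begin{thm}\label{thm:bounded}
Let $\{\psi_j\}\in\PE(\alpha,\infty)$ and $|v_j|_{T^{-1}}\le\delta$ for all $j$. Then $\tilde\theta_k\in\mathcal E_k$ for all $k\ge N$. Moreover, uniformly over such data,
\begin{align}\label{eq:gain}
|\tilde\theta_k|\le\frac{\rho\,\delta}{\sqrt a}+O(\lambda^k).
\end{align}
If $m<nN$, both statements are exact:
\begin{enumerate}
\item[(i)] For every $k\ge N$, $\tilde\theta_0$ and $P_{-1}$, the errors $\tilde\theta_k$ produced by $N$-periodic data of this kind are dense in $\mathcal E_k$.
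\item[(ii)] There are $N$-periodic data of this kind, with regressor in $\PE(\alpha,\alpha)$, for which $\limsup_k|\tilde\theta_k|=\rho\delta/\sqrt a$ for every $\tilde\theta_0$ and $P_{-1}$.
\end{enumerate}
\end{thm}
\begin{pf}
Part I proves the bounds. Parts II and III prove (i) and (ii). The parameter $\mu$ is a Lagrange multiplier for the excitation constraint, used as in the trust-region subproblem \cite{more}.

\textit{Part I}: Let $z=\tilde\theta_k$ and $p_i=|\phi_i^\top z|$. Multiplying \eqref{eq:normal} by $z^\top$ gives
\begin{align*}
z^\top Q(z-\tilde\theta_0)\le\sum_{i=0}^{k-1}\lambda^i(\delta p_i-p_i^2).
\end{align*}
By \eqref{eq:avg}, $a|z|^2\le\sum_i\lambda^ip_i^2/\omega_{[i]}$. Hence the left side of \eqref{eq:E} is at most
\begin{align*}
&\sum_{i=0}^{k-1}\frac{\lambda^i}{\omega_{[i]}}\Big(\omega_{[i]}\delta p_i-(\omega_{[i]}-\mu)p_i^2\Big)\\
&\qquad\le\sum_{i=0}^{k-1}\frac{\lambda^i}{\omega_{[i]}}\,\frac{\delta^2\omega_{[i]}^2}{4(\omega_{[i]}-\mu)}=J(\mu).
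\end{align*}
Thus $z\in\mathcal E_k$.

For $\mu>0$, drop the term $z^\top Qz$ in \eqref{eq:E}. This gives $a\mu|z|^2\le r_2|\tilde\theta_0||z|+J(\mu)$, and so
\begin{align}\label{eq:iss}
|\tilde\theta_k|\le\frac{r_2|\tilde\theta_0|}{a\mu}+\sqrt{\frac{J(\mu)}{a\mu}}.
\end{align}
Let $\mu_*$ be a minimizer in \eqref{eq:rho}, and take $\mu=\mu_*\omega_S/\lambda^S$. Then $\mu\ge\mu_*$, so the first term in \eqref{eq:iss} is $O(\lambda^k)$. The ratio $J(\mu)/\mu$ is smooth and homogeneous of degree zero in $(\omega_0,\dots,\omega_S,\mu)$. Since $(1-\Lambda)\omega_l=\lambda^l+O(\lambda^k)$, it equals $\delta^2\rho^2+O(\lambda^k)$. This proves \eqref{eq:gain}.

\textit{Part II}: The set $\mathcal E_k$ is closed and convex. It contains a neighborhood of the origin, because $\mu$ is bounded and $J(\mu)\ge J(0)>0$. So it is the closure of its interior. The zero set of the polynomial $z^\top Q(\tilde\theta_0-z)$ is nowhere dense. It therefore suffices to reach every interior point $z$ such that
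\begin{align*}
z^\top h\ne0,\qquad\text{where }h=Q(\tilde\theta_0-z).
\end{align*}
At an interior point all the inequalities \eqref{eq:E} are strict, since a strictly convex function has no local maximum.

We first find $x=(x_0,\dots,x_S)^\top$ with
\begin{align}\label{eq:x}
|x|^2>a|z|^2,\qquad\sum_{l=0}^S\omega_lx_l(x_l-\delta)=z^\top h.
\end{align}
Consider the vector $\bar x$ with entries
\begin{align*}
\bar x_l=\frac{\delta\omega_l}{2(\omega_l-\mu)}.
\end{align*}
Its norm increases continuously to infinity as $\mu\uparrow\omega_S$. Take the least $\mu\ge0$ for which $|\bar x|^2\ge a|z|^2$. Then $\mu|\bar x|^2=a\mu|z|^2$, and the strict form of \eqref{eq:E} gives
\begin{align*}
\sum_{l=0}^S\omega_l\bar x_l(\bar x_l-\delta)=\mu|\bar x|^2-J(\mu)<z^\top h.
\end{align*}
If $\bar x$ is replaced by $c\bar x$, the sum on the left tends to infinity with $c$. Hence $x=c\bar x$ satisfies \eqref{eq:x} for some $c>1$.

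Let $\tau=\lambda_{\max}(T)$, let $t$ be a corresponding unit eigenvector, and let $\mathbf 1\in\R^N$ be the vector of ones. Set
\begin{equation}\label{eq:XVY}
\begin{gathered}
X=\sqrt\tau\,x\otimes t,\qquad V=-\delta\sqrt\tau\,\mathbf 1\otimes t,\\
Y=\Omega(X+V).
\end{gathered}
\end{equation}
The noise defined by $V$ has $|v_j|_{T^{-1}}=\delta$. By \eqref{eq:x}, $|X|^2>\alpha|z|^2$ and $X^\top Y=z^\top h$. In particular, $Y\ne0$.

Let $u=z/|z|$, and complete it to an orthogonal matrix $[u,U]$. Since $m-1\le nN-2$, there is $Z\in\R^{(m-1)\times nN}$ with
\begin{align}\label{eq:Z}
ZZ^\top=I,\qquad ZX=0,\qquad ZY=0.
\end{align}
For $s>0$, define
\begin{align*}
\Psi=\frac{uX^\top}{|z|}+U(B+sZ),\qquad B=\frac{U^\top hY^\top}{|Y|^2}.
\end{align*}
If $m=1$, the term containing $U$ is absent. We have $\Psi^\top z=X$ and $\Psi Y=uu^\top h+UU^\top h=h$. So \eqref{eq:periodic} holds, and $\tilde\theta_k=z$.

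In the basis $[u,U]$, the matrix $\Psi\Psi^\top$ is
\begin{align*}
\begin{bmatrix}|X|^2/|z|^2&(BX)^\top/|z|\\ BX/|z|&BB^\top+s^2I\end{bmatrix}.
\end{align*}
Its upper left entry exceeds $\alpha$, and its off-diagonal blocks do not depend on $s$. Taking a Schur complement shows that $\Psi\Psi^\top\ge\alpha I$ for large $s$. This proves (i).

\textit{Part III}: Let
\begin{align*}
x_l=\frac{\delta\lambda^l}{2(\lambda^l-\mu_*)}.
\end{align*}
The stationarity condition for $\mu_*$ in \eqref{eq:rho} is $|x|^2=\delta^2\rho^2$. Consequently,
\begin{align*}
\sum_{l=0}^S\lambda^lx_l(x_l-\delta)=\mu_*|x|^2-\mu_*\delta^2\rho^2=0.
\end{align*}
Take $k=N$, so that $\omega_l=\lambda^l$, and define $X,V,Y,Z$ by \eqref{eq:XVY} and \eqref{eq:Z}. Then $X^\top Y=0$. For any orthogonal matrix $[u,U]$, put
\begin{align}\label{eq:tight}
\Psi=\sqrt\alpha\,\big(uX^\top/|X|+UZ\big)
\end{align}
and $z=(\rho\delta/\sqrt a)u$. Then $\Psi\Psi^\top=\alpha I$, $\Psi^\top z=X$ and $\Psi Y=0$.

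At every multiple $k$ of $N$, these periodic data have the same $\Psi$ and $V$, and $\Omega$ changes only by a positive factor. Thus $\Psi\Omega(\Psi^\top z+V)=0$ at all these times. Subtracting this from \eqref{eq:periodic}, written for $\tilde\theta_k$, gives
\begin{align*}
(Q+G)(\tilde\theta_k-z)=Q(\tilde\theta_0-z).
\end{align*}
Since $Q\to0$ and $G\ge a\lambda^SI$, we obtain $\tilde\theta_k\to z$ along the multiples of $N$. With \eqref{eq:gain}, this proves (ii). \hfill$\blacksquare$
\end{pf}

The class $\PE(\alpha,\alpha)$ is contained in every $\PE(\alpha,\beta)$. For $m<nN$, the worst asymptotic gain is therefore $\rho/\sqrt a$ for every $\beta$. It can be estimated through the Kantorovich ratio
\begin{align*}
\chi=\frac{(1+\lambda^S)^2}{4\lambda^S}.
\end{align*}

\begin{rem}
The $l$th term in \eqref{eq:rho}, including the factor $1/(4\mu)$, equals $1/(4p(1-p))$ with $p=\mu/\lambda^l$. It is at least $1$, and it is at most $\chi$ when $\mu=\lambda^S/(1+\lambda^S)$. Hence
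\begin{align*}
N\le\rho^2\le N\chi,
\end{align*}
and the first inequality is strict for $S\ge1$.

No estimator can guarantee a gain below $\sqrt{N/a}$, by the usual two-point argument. Indeed, choose $\Psi$ with $\Psi\Psi^\top=\alpha I$ and $\Psi^\top u=\sqrt{\alpha/N}\,\mathbf 1\otimes t$ for a unit vector $u$. Both parameters $\pm\delta\sqrt{N/a}\,u$ are then consistent with identically zero outputs. So the worst asymptotic gain of RLSFF is within the factor $\sqrt\chi$ of the best possible one. This factor is below $1.07$ when $\lambda^S\ge1/2$.

For $n=1$ and $T=1$, the explicit constants of \cite[Lemma 2 and Theorem 1]{bako} give at least $\lambda^{1-2N}/(1-\lambda)$ in place of $\rho^2$. With $\lambda=0.99$ and $S=9$, this exceeds $121$, whereas $\rho^2<10.03$. Inserting the optimal lower bound on $G$ into that argument would give $\sum_{l=0}^S\lambda^{-l}$. This still exceeds $\rho^2$ for every $S\ge1$, as the choice $\mu=\lambda^S/2$ in \eqref{eq:rho} shows.
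\end{rem}

Ratios of the form $\chi$ are classical in bounds on the efficiency of least squares \cite{watson}. For white noise, $\chi$ enters the exact worst case. The mean of $\tilde\theta_k$ is then the noise-free error, so it remains to bound the covariance. Put
\begin{align*}
\Sigma=\frac{\chi}{a}\,\frac{1-\lambda^{S+1}}{1+\lambda^{S+1}}.
\end{align*}

\begin{thm}\label{thm:white}
Let $\{\psi_j\}\in\PE(\alpha,\infty)$ and $\tilde\theta_0$ be deterministic. Let the $v_j$ be uncorrelated, with mean zero and covariance $\sigma^2T$. Then, for $k\ge N$,
\begin{align}\label{eq:cov}
\cov(\tilde\theta_k)\le\frac{\sigma^2\Sigma}{(1-\lambda^k)(1-\lambda^{k-S})}\,I.
\end{align}
If $m<nN$, there is an $N$-periodic regressor in $\PE(\alpha,\alpha)$ such that, for every $P_{-1}$,
\begin{align*}
\limsup_{k\to\infty}\lambda_{\max}\big(\cov(\tilde\theta_k)\big)=\sigma^2\Sigma.
\end{align*}
\end{thm}
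\begin{pf}
Let $R=Q+G$ and $G_2=\sum_{i=0}^{k-1}\lambda^{2i}\phi_i\phi_i^\top$. By \eqref{eq:normal},
\begin{align*}
\cov(\tilde\theta_k)=\sigma^2R^{-1}G_2R^{-1}.
\end{align*}
Part I bounds this matrix, and Part II gives the extremal regressor.

\textit{Part I}: For $i\ge0$, define
\begin{align*}
f_i=\frac{\lambda^i(1+\lambda^S-\lambda^i)}{(1-\Lambda)(1+\lambda^S)},\qquad\eta=\frac{1+\Lambda}{1+\lambda^S}.
\end{align*}
Expanding gives
\begin{align}
f_i-f_{i+N}&=\lambda^i-\eta\lambda^{2i},\label{eq:f1}\\
f_i-f_S&=\frac{(1-\lambda^i)(\lambda^i-\lambda^S)}{(1-\Lambda)(1+\lambda^S)}.\label{eq:f2}
\end{align}
By \eqref{eq:f2}, $f_i\ge f_S$ for $i\le S$. For $i\ge S$ the sequence $f_i$ decreases, because $\lambda^i\le(1+\lambda^S)/2$. So the weights $\pi_j'=f_{j+S}-f_{j+S+1}$, $j\ge0$, are positive.

The coefficient of $\phi_i\phi_i^\top$ in $\sum_{j=0}^{k-N}\pi_j'W_j$ is at most
\begin{align*}
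\sum_{j=\max(0,i-S)}^{i}\pi_j'=f_{\max(i,S)}-f_{i+N}\le f_i-f_{i+N}.
\end{align*}
By \eqref{eq:f1} and \eqref{eq:window}, it follows that
\begin{align*}
G-\eta G_2\ge\sum_{j=0}^{k-N}\pi_j'W_j\ge\varepsilon I,
\end{align*}
where $\varepsilon=a(f_S-f_k)>0$. Hence $\eta G_2\le R-\varepsilon I$, and
\begin{align*}
R^{-1}G_2R^{-1}\le\frac{R^{-1}-\varepsilon R^{-2}}{\eta}\le\frac{1}{4\eta\varepsilon}I.
\end{align*}
Evaluating $\varepsilon$ by \eqref{eq:f2} gives \eqref{eq:cov}.

\textit{Part II}: If $S=0$, let $x=1$. Otherwise let $x\in\R^N$ be a unit vector with $x_0^2=\lambda^S/(1+\lambda^S)$ and $x_S^2=1/(1+\lambda^S)$. In both cases,
\begin{align*}
\sum_{l=0}^S\lambda^lx_l^2=\frac{2\lambda^S}{1+\lambda^S},\qquad\sum_{l=0}^S\lambda^{2l}x_l^2=\lambda^S.
\end{align*}
Take $k=N$, $X=x\otimes t$ and $Y=\Omega X$, with $t$ as in \eqref{eq:XVY}. Choose $Z$ as in \eqref{eq:Z}, and define $\Psi$ by \eqref{eq:tight}. Then $\Psi\Psi^\top=\alpha I$, $\Psi^\top u=\sqrt\alpha\,X$ and $\Psi Y=\sqrt\alpha\,(X^\top Y)u$.

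Let $k\to\infty$ along the multiples of $N$. Then $R$ tends to a positive definite matrix $R_\infty$, and
\begin{align*}
R_\infty u&=\frac{2a\lambda^S}{(1-\Lambda)(1+\lambda^S)}\,u,\\
u^\top G_2u&\to\frac{a\lambda^S}{1-\Lambda^2}.
\end{align*}
Therefore $u^\top R^{-1}G_2R^{-1}u\to\Sigma$. Together with \eqref{eq:cov}, this proves the last statement. \hfill$\blacksquare$
\end{pf}

\begin{rem}
The condition $m<nN$ cannot be dropped from Theorem \ref{thm:bounded}(ii) or from the last statement of Theorem \ref{thm:white}. Let $n=1$, $T=1$, $m=N\ge2$ and $\{\psi_j\}\in\PE(\alpha,\alpha)$. Any $N$ consecutive regressors are orthogonal and have norm $\sqrt\alpha$, so $\psi_{j+N}=\pm\psi_j$. Up to a vanishing term, the error along each of these directions is a weighted average of numbers $\pm v_j/\sqrt\alpha$, with weights proportional to $1,\Lambda,\Lambda^2,\dots$. The asymptotic gain is then at most $\sqrt{N/\alpha}<\rho/\sqrt\alpha$, and the limiting covariance is $\sigma^2(\Sigma/\chi)I$.
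\end{rem}

\section{Conclusion}

Under persistent excitation, the worst noise-free error of the RLSFF algorithm for MO systems is given at every time by \eqref{eq:Gamma}. If $m<n(S+1)$, the worst asymptotic gain from bounded noise is $\rho/\sqrt a$, and the worst asymptotic variance under white noise is $\sigma^2\Sigma$, whatever the upper excitation constant. Under the same condition, $\mathcal E_k$ is the closure of the reachable set when only the lower excitation constant is prescribed. For a prescribed finite upper constant, we have shown only that $\mathcal E_k$ contains the reachable set. Regressors with additional structure, such as delayed inputs and outputs, obey all the bounds under the stated hypotheses but need not attain them.

\end{document}
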